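\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}

\newcommand{\lpmln}{LP\textsuperscript{MLN}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\SE}{\mathit{SE}}
\newcommand{\Prob}{\mathit{Pr}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dist}{dist}

\title{On the Strong Equivalences Induced by Inference Tasks\\
for Ground \lpmln{} Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\lpmln{} assigns a probability distribution to a weighted answer set program.
Its p-strong equivalence preserves the whole distribution in every context,
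although a user may need the result of only one inference task. In this paper,
we ask which strong equivalences arise when only a given task must be preserved,
where a task is an arbitrary function of the distribution. We answer the
question for finite ground programs without classical negation, under the
original semantics and with repeated rules counted. Firstly, every nonconstant
task forces the programs to have the same SE-models and, up to a constant, the
same numbers of satisfied hard rules. Secondly, every nonconstant continuous
task induces exactly the p-strong equivalence. If it is uniformly continuous,
then preserving it within $\varepsilon$ in all contexts preserves the whole
distribution within $O(\varepsilon)$, with a constant that depends only on the
task. Thirdly, we classify all equivalences induced by nonconstant tasks. Those
invariant under renaming of atoms correspond to sequences of additive subgroups
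of the reals. For tasks definable with real arithmetic and exponentiation, those
closed under substitution of atoms form one infinite chain, which starts at the
p-strong equivalence and stays strictly finer than the semi-strong equivalence.
Finally, for rational weights, every member of this chain is co-NP-complete,
while its conditions on weights can be checked in polynomial time.
\end{abstract}

\section{Introduction}

\lpmln{} \cite{LW16} extends Answer Set Programming (ASP) with weights in the
style of Markov logic. A stable model may violate rules, and its probability
depends on the weights of the rules that it satisfies. Applications rarely
inspect the resulting distribution in full. They ask for the most probable
stable models (MAP inference), for the probability of an atom, or for the
dependencies among atoms.

Strong equivalence \cite{LPV01,Tur03} tells us when a part of a program can be
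replaced without looking at the rest. For \lpmln{}, it was characterized by Lee
and Luo \cite{LL19} and by Wang, Shen, Zhang, and Zhang \cite{WSZZ21}, and
syntactic conditions were studied in \cite{ZZFW20}. The \emph{p-strong}
equivalence preserves the stable models and their probabilities in every
context, and the \emph{semi-strong} equivalence preserves the stable models
only. Wang et al.\ looked for a notion between the two. Their candidate, the
q-strong equivalence, preserves just the ranking of the stable models. They
found that it coincides with the p-strong equivalence, and left the search for a
relaxation open \cite[Section~3.4]{WSZZ21}. Lee and Luo proposed, as future
work, to relax the equivalence by allowing bounded errors.

The failure of one candidate raises a question about all of them.
\begin{quote}
\emph{Which strong equivalences can be induced by an inference task?}
\end{quote}
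In this paper, a task is any function $T$ of the probability distribution, and
$P\equiv_T Q$ means that $T$ has the same result on $P\cup R$ and $Q\cup R$ for
every program $R$. Throughout, programs are finite multisets of ground rules
without classical negation, and hard rules may be violated, as in the original
semantics. We obtain the following results.

Firstly, a nonconstant task has no freedom with respect to SE-models and hard
rules. It can only overlook a group of changes to the soft weights
(Theorem~\ref{thm:basic}).

Secondly, the collapse of the q-strong equivalence is a general phenomenon.
Every nonconstant continuous task, such as the entropy or the probability of one
fixed atom, induces the p-strong equivalence, and so does MAP inference
(Theorem~\ref{thm:collapse}). The collapse survives errors. For every
nonconstant task that is uniformly continuous in total variation, the worst-case
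error in the whole distribution is at most a constant times the worst-case error
in that task (Theorem~\ref{thm:robust}). The constant does not depend on the
programs or on their numbers of atoms. For $1$-Lipschitz tasks with range of
small diameter $\rho$, it is $O(\rho^{-1}\log\rho^{-1})$, and this order is
optimal.

Thirdly, intermediate notions exist, and we determine all that come from tasks
(Theorem~\ref{thm:all}). If $T$ is nonconstant and $\equiv_T$ is invariant under
renaming of atoms, then $\equiv_T$ is the p-strong equivalence modulo the single
constraints $w:{}\leftarrow a_1,\dots,a_k$ that $T$ never notices
(Theorem~\ref{thm:symmetric}). If, moreover, $T$ is definable with real
arithmetic and exponentiation and $\equiv_T$ is closed under substitution of
atoms, then $\equiv_T$ belongs to one chain
\[
{\equiv_0}\subsetneq{\equiv_1}\subsetneq{\equiv_2}\subsetneq\dots
\subsetneq{\equiv_\infty},
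\]
all members of which occur (Theorem~\ref{thm:chain}). Here $\equiv_0$ is the
p-strong equivalence, $\equiv_1$ preserves the conditional dependence graph, and
$\equiv_\infty$ preserves the set of models with positive probability.

Finally, for rational weights, every member of the chain is co-NP-complete, and
its conditions on weights are decidable in polynomial time. By contrast, the
worst-case error of any nonconstant Lipschitz task is NP-hard to approximate,
even for programs made of soft constraints.

Earlier general studies of strong equivalence vary the admissible contexts
\cite{Wol08,FTW12}, or ask when an abstract semantics has a characterizing logic
\cite{BS22}. Here the language and the contexts are fixed, and the observation
varies. The closest results that we know, those of \cite{LL19,WSZZ21}, treat two
particular tasks, namely the whole distribution and the ranking.

\section{Preliminaries}

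In this section, we fix the language and recall its known strong equivalences.

\subsection{Syntax}

We fix a countably infinite set of atoms. A \emph{rule} $r$ has the form
$H\leftarrow B,\ \mathit{not}\ N$, where $H$, $B$, and $N$ are finite sets of
atoms and $H$ is read as a disjunction. It is a \emph{constraint} if
$H=\emptyset$. A weighted rule $w:r$ is \emph{soft} if $w\in\RR$, and
\emph{hard} if $w$ is the symbol $\alpha$. A \emph{program} is a finite multiset
of weighted rules, and $\cup$ adds multiplicities. Thus weights add under union,
as the characterizations in \cite{LL19,WSZZ21} require. A program is \emph{over}
a set $U$ if all its atoms lie in $U$. The letters $U$ and $V$ denote finite
sets of atoms.

\subsection{Semantics}

An \emph{interpretation} is a finite set $X$ of atoms. It violates $r$ if
$B\subseteq X$ and $(H\cup N)\cap X=\emptyset$, and satisfies $r$ otherwise. For
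interpretations $X\subseteq Y$, we say that $r$ \emph{excludes} $(X,Y)$ if
\begin{equation}\label{eq:exclude}
B\subseteq X,\qquad N\cap Y=\emptyset,\qquad H\cap X=\emptyset,\qquad
H\cap Y\neq\emptyset .
\end{equation}
Equivalently, $Y$ satisfies $r$ and $X$ violates the Gelfond--Lifschitz reduct
of $r$ with respect to $Y$. The pairs excluded by no rule of $P$ are the
\emph{SE-models} of $P$, and they form the set $\SE(P)$. An interpretation $Y$
is a \emph{stable model} of $P$ iff $(X,Y)\notin\SE(P)$ for all $X\subsetneq Y$
\cite[Section~3.2]{WSZZ21}. In particular, $\emptyset$ is always stable, and the
stable models of a program over $U$ are subsets of $U$. If a program contains
\[
F_U=\{\,0:a \mid a\in U\,\},
\]
then every subset of $U$ is stable.

Let $h_P(X)$ be the number of hard rules of $P$ satisfied by $X$, and let
$s_P(X)$ be the sum of the weights of the soft rules satisfied by $X$. The
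distribution $\Prob_P$ is supported on the stable models that maximize $h_P$
among all stable models, and it is proportional to $e^{s_P}$ on them. This is
the usual limit as $\alpha\to\infty$.

By $\D(U)$ we denote the set of probability distributions on $2^U$, extended by
zero to other interpretations, and we put $\D=\bigcup_U\D(U)$. The point mass at
$X$ is $\delta_X$, and $\|\mu-\nu\|=\max_E|\mu(E)-\nu(E)|$ is the total
variation distance. A real function $d$ on interpretations is \emph{local} if
there is $V$ with $d(X)=d(X\cap V)$ for all $X$. The \emph{tilt} of $\mu\in\D$
by $d$ is
\[
\mu^d(X)=\frac{\mu(X)e^{d(X)}}{\sum_Z\mu(Z)e^{d(Z)}} .
\]
Tilting preserves the support, and $(\mu^d)^{d'}=\mu^{d+d'}$.

\subsection{Strong Equivalence for \lpmln}

Programs $P$ and $Q$ are \emph{semi-strongly equivalent} if $P\cup R$ and
$Q\cup R$ have the same stable models for every program $R$, called a
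\emph{context}. They are \emph{p-strongly equivalent} if, in addition,
$\Prob_{P\cup R}=\Prob_{Q\cup R}$ for every $R$. We write
\begin{align*}
P\equiv_\infty Q&\quad\text{if $\SE(P)=\SE(Q)$ and $h_Q-h_P$ is constant;}\\
P\equiv_0 Q&\quad\text{if $P\equiv_\infty Q$ and $s_Q-s_P$ is constant.}
\end{align*}

\begin{thm}[\cite{LL19,WSZZ21}]\label{thm:known}
Programs $P$ and $Q$ are semi-strongly equivalent iff $\SE(P)=\SE(Q)$. They are
p-strongly equivalent iff $P\equiv_0Q$.
\end{thm}

\section{Strong Equivalence for an Inference Task}

In this section, we define the strong equivalence induced by a task. Then we
reduce it to a group of tilts, and compare the outcome with earlier results.

\subsection{Concepts}

\begin{defi}[$T$-strong equivalence]
A \emph{task} is a function $T$ on $\D$ with arbitrary values. Programs $P$ and
$Q$ are \emph{$T$-strongly equivalent}, denoted by $P\equiv_TQ$, if
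$T(\Prob_{P\cup R})=T(\Prob_{Q\cup R})$ for every program $R$. The \emph{group}
of $T$ is
\[
G_T=\{\,d\text{ local}\mid T(\mu^d)=T(\mu)\text{ for all }\mu\in\D\,\}.
\]
\end{defi}

The set $G_T$ is a group under addition, and it contains the constant functions.

\begin{exa}\label{ex:tasks}
The identity $\id(\mu)=\mu$, the support $\supp\mu$, the set of most probable
interpretations, and the entropy are tasks. So is the marginal probability
$\sum_{X\ni a}\mu(X)$ of a fixed atom $a$. Another task returns the
\emph{dependence graph} of $\mu$, which joins distinct atoms $a$ and $b$ if they
are dependent given all other atoms. This means that
\begin{equation}\label{eq:graph}
\mu(Z)\,\mu(Z\cup\{a,b\})\neq\mu(Z\cup\{a\})\,\mu(Z\cup\{b\})
\end{equation}
for some $Z$ containing neither $a$ nor $b$.
\end{exa}

\subsection{Characterizing $T$-Strong Equivalence}

Given $P$ and $Q$, we call distributions $\mu$ and $\nu$ \emph{adjacent} if
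$\{\mu,\nu\}=\{\Prob_{P\cup R},\Prob_{Q\cup R}\}$ for some $R$. Thus
$P\equiv_TQ$ iff $T$ agrees on adjacent distributions. We show that adjacency is
either a single tilt or connects all of $\D$. The first lemma plays the role of
the flattening rules of \cite{WSZZ21}.

\begin{lem}\label{lem:weights}
Let $P$ be a program over $U$, and let $f:2^U\to\mathbb{Z}$ and $t:2^U\to\RR$.
There is a program $C$ of constraints over $U$ such that $h_{P\cup C}-f$ and
$s_{P\cup C}-t$ are constant on $2^U$. Adding $C$ to any program changes neither
its SE-models nor its stable models.
\end{lem}

\begin{proof}
Among the subsets of $U$, only $Z$ violates the constraint
$\leftarrow Z,\ \mathit{not}\ (U\setminus Z)$. For each $Z\subseteq U$, put into
$C$ one soft copy of it with weight $s_P(Z)-t(Z)$, and $M+h_P(Z)-f(Z)$ hard
copies. Here $M$ is an integer large enough to make all these numbers
nonnegative. This proves the first claim. The second holds since, by
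\eqref{eq:exclude}, a constraint excludes no pair.
\end{proof}

\begin{lem}\label{lem:tilt}
Suppose $P\equiv_\infty Q$, and let $d=s_Q-s_P$. As $R$ ranges over all
programs, the pairs $(\Prob_{P\cup R},\Prob_{Q\cup R})$ are exactly the pairs
$(\mu,\mu^d)$ with $\mu\in\D$.
\end{lem}

\begin{proof}
The programs $P\cup R$ and $Q\cup R$ have the same stable models, and the same
ones among these satisfy the most hard rules. Their soft weights differ by $d$.
Hence $\Prob_{Q\cup R}=(\Prob_{P\cup R})^d$.

Conversely, let $\mu\in\D(U)$, where $P$ is over $U$. Apply
Lemma~\ref{lem:weights} to $P\cup F_U$, with $f$ the indicator function of
$\supp\mu$ and $t=\ln\mu$ on $\supp\mu$. Then $R=F_U\cup C$ gives
$\Prob_{P\cup R}=\mu$.
\end{proof}

\begin{lem}\label{lem:connect}
If $P\not\equiv_\infty Q$, then any two distributions in $\D$ are joined by a
path of at most eight adjacencies.
\end{lem}

\begin{proof}
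It suffices to find a point mass that can be reached from every $\mu\in\D$ in at
most four steps. Let $u=h_Q-h_P$.

\textbf{Case 1.} Suppose $\SE(P)\neq\SE(Q)$, say
$(X,Y)\in\SE(P)\setminus\SE(Q)$. Then $D=Y\setminus X$ is nonempty. Choose
$U\supseteq Y$ such that $P$ and $Q$ are over $U$ and $\mu\in\D(U)$. We extend
the usual separating context \cite{LPV01,Tur03} to
\begin{align*}
R_0={}&\{\,0:a\mid a\in U\setminus D\,\}
\ \cup\ \{\,0:a\leftarrow b\mid a\in D,\ b\in U\setminus X\,\}\\
&\cup\ \{\,0:a\leftarrow\mathit{not}\ b\mid a\in D,\ b\in Y\,\}.
\end{align*}
No rule of $R_0$ excludes $(X,Y)$. Let $Z'\subsetneq Z\subseteq U$ be any pair
that $R_0$ does not exclude. The first group of rules gives
$Z\setminus Z'\subseteq D$. Taking $a\in Z\setminus Z'$, the second gives
$Z'\subseteq X$ and the third gives $Y\subseteq Z$. Therefore $(Z',Z)=(X,Y)$. It
follows that all subsets of $U$ are stable for $Q\cup R_0$, and all except $Y$
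are stable for $P\cup R_0$.

By Lemma~\ref{lem:weights}, there are constraints $C$ with
$\Prob_{Q\cup R_0\cup C}=\mu$. The adjacent distribution
$\lambda=\Prob_{P\cup R_0\cup C}$ has $\lambda(Y)=0$. Apply the lemma again, now
to $P\cup R_0$. Take $f=1$ and $t=\ln\lambda$ on $\supp\lambda$, take
$f(Y)=2+\max u-\min u$, and take $f=0$ elsewhere. In the resulting context, $P$
has the distribution $\lambda$, because $Y$ is not stable, and $Q$ has the
distribution $\delta_Y$. So $\delta_Y$ is reached in two steps.

\textbf{Case 2.} Suppose $u$ is not constant. Fix a maximizer $X$ and a
minimizer $Y$ of $u$, and let $L$ be the set of all minimizers. Choose
$U\supseteq X\cup Y$ such that $P$ and $Q$ are over $U$ and $\mu\in\D(U)$. For
$\lambda\in\D(U)$ and $Z_0\subseteq U$, define on $2^U$
\[
f(Z)=\begin{cases}
0&\text{if }Z\in\supp\lambda,\\
-1&\text{if }Z=Z_0\notin\supp\lambda,\\
-(u(X)-u(Y)+1)&\text{otherwise.}
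\end{cases}
\]
The maximizers of $f$ form $\supp\lambda$, and those of $f+u$ and of $f-u$ lie
in $\supp\lambda\cup\{Z_0\}$. Using $F_U$ and Lemma~\ref{lem:weights}, we can
give either program the hard count $f$, up to a constant, and the distribution
$\lambda$. Hence $\lambda$ is adjacent to a distribution whose support is the
set of maximizers of $f-u$, and to one whose support is the set of maximizers of
$f+u$.

Firstly, use $Z_0=Y$ and $f-u$. If $\supp\lambda$ misses $L$, then $Y$ is a
maximizer, since $u$ is integer-valued. If $\supp\lambda$ meets $L$, then all
maximizers lie in $L$. So two steps lead from $\mu$ to a distribution supported
in $L$. Secondly, use $Z_0=X$ and $f+u$. Since $u(X)-1\ge u(Y)$, one step leads
to a distribution whose support contains $X$ and lies in $L\cup\{X\}$. One more
step leads to $\delta_X$.
\end{proof}

\begin{thm}\label{thm:basic}
For every nonconstant task $T$ and all programs $P$ and $Q$,
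\[
P\equiv_TQ\quad\text{iff}\quad P\equiv_\infty Q\ \text{ and }\ s_Q-s_P\in G_T .
\]
\end{thm}

\begin{proof}
If $P\equiv_TQ$ and $P\not\equiv_\infty Q$, then $T$ is constant by
Lemma~\ref{lem:connect}. If $P\equiv_\infty Q$, then $P\equiv_TQ$ iff
$s_Q-s_P\in G_T$, by Lemma~\ref{lem:tilt}.
\end{proof}

\subsection{Relating to Earlier Results}

The notions in \cite{WSZZ21} require equal stable models as part of their
definitions. Theorem~\ref{thm:basic} shows that any nonconstant task makes this
requirement redundant. For $T=\id$, this is Proposition~1 of \cite{LL19}, which
Wang et al.\ note is not immediate, because a stable model can have probability
zero \cite[Section~3.5]{WSZZ21}.

The group of the support task contains all local functions. So this task induces
$\equiv_\infty$, which is the coarsest equivalence induced by a nonconstant
task. It is strictly finer than the semi-strong equivalence, as $\emptyset$ and
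$\{\alpha:{}\leftarrow a\}$ show. In particular, no task induces the semi-strong
equivalence.

\section{Continuous Tasks and Approximate Strong Equivalence}

In this section, tasks take values in a metric space with distance $\dist$. We
treat exact preservation first, and then preservation up to an error.

\subsection{Tasks That Induce the P-Strong Equivalence}

The following lemma is the counterpart of Lemma~\ref{lem:connect} for soft
weights. One nonconstant tilt, used backwards and then forwards, takes every
distribution to the same point mass if three small jumps are allowed. The number
of steps does not depend on $U$.

\begin{lem}\label{lem:path}
Let $d$ be local, with maximizer $X\subseteq U$ and minimizer $Y\subseteq U$,
and suppose $\Delta=d(X)-d(Y)>0$. Let $0<\eta<1$ and
$n=\lceil 4\ln(1/\eta)/\Delta\rceil$. For every $\mu\in\D(U)$, there are
$\mu_1,\mu_2\in\D(U)$ such that
\[
\|\mu-\mu_1\|\le\eta,\qquad \|\mu_1^{-nd}-\mu_2\|\le\eta,\qquad
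\|\mu_2^{nd}-\delta_X\|\le\eta .
\]
\end{lem}

\begin{proof}
Note that $e^{-n\Delta/2}\le\eta^2$. Let
$E=\{Z\subseteq U\mid d(Z)\le d(Y)+\Delta/2\}$. Put
$\mu_1=(1-\eta)\mu+\eta\delta_Y$ and $\lambda=\mu_1^{-nd}$. The first inequality
is clear. Comparing each $Z\notin E$ with $Y$, we get
\[
1-\lambda(E)\le\frac{1-\lambda(E)}{\lambda(Y)}
\le\frac{e^{-n\Delta/2}}{\mu_1(Y)}\le\eta .
\]
Put $\mu_2=(1-\eta)\lambda(\,\cdot\mid E)+\eta\delta_X$. Both $\lambda$ and
$\mu_2$ are pointwise at least $(1-\eta)\lambda(\,\cdot\mid E)$, which gives the
second inequality. Finally, every $Z\neq X$ in $\supp\mu_2$ has
$d(Z)\le d(X)-\Delta/2$. Hence
$1-\mu_2^{nd}(X)\le e^{-n\Delta/2}/\mu_2(X)\le\eta$.
\end{proof}

\begin{thm}\label{thm:collapse}
The relation $\equiv_T$ is the p-strong equivalence in each of the following
cases:
\begin{enumerate}
\item $T$ is nonconstant, and its restriction to each $\D(U)$ is continuous;
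\item $T$ is nonconstant on point masses, and its restriction to each $\D(U)$ is
continuous at the point masses.
\end{enumerate}
\end{thm}

\begin{proof}
By Theorems~\ref{thm:known} and~\ref{thm:basic}, it suffices to derive a
contradiction from a nonconstant $d\in G_T$.

\textbf{Case 1.} Fix a maximizer $X$ and a minimizer $Y$ of $d$, and let
$\mu\in\D(U)$ with $U\supseteq X\cup Y$. Since $\D(U)$ is compact, $T$ is
uniformly continuous on it. The tilts in Lemma~\ref{lem:path} preserve $T$, so
letting $\eta\to0$ gives $T(\mu)=T(\delta_X)$. Thus $T$ is constant.

\textbf{Case 2.} Suppose $d(X)\neq d(Y)$, and let $\mu=(\delta_X+\delta_Y)/2$.
As the integer $n$ tends to $\pm\infty$, the distributions $\mu^{nd}$ tend to
the two point masses, and $T(\mu^{nd})=T(\mu)$. Hence
$T(\delta_X)=T(\delta_Y)$. If $d(X)=d(Y)$, the same equality follows by
comparing both with some $Z$ such that $d(Z)\neq d(X)$. Thus $T$ is constant on
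point masses.
\end{proof}

\begin{exa}
The first case covers the marginal probability of one fixed atom, the entropy,
and $\max_X\mu(X)$. With the discrete metric, the second covers MAP inference,
and also the test whether a fixed atom has probability at least $\theta$, for
$0<\theta<1$. A ranking of the stable models determines the MAP result, so the
collapse of the q-strong equivalence \cite{WSZZ21} is a special case.
\end{exa}

\subsection{Approximate Strong Equivalence}

\begin{defi}[worst-case error]
For programs $P$ and $Q$, let
\[
\err_T(P,Q)=\sup_R\ \dist\bigl(T(\Prob_{P\cup R}),T(\Prob_{Q\cup R})\bigr).
\]
For $T=\id$, we use the total variation distance. Let
$\Delta(P,Q)=\max(s_Q-s_P)-\min(s_Q-s_P)$ if $P\equiv_\infty Q$, and
$\Delta(P,Q)=\infty$ otherwise.
\end{defi}

A finite $\Delta(P,Q)$ is the range of a log-likelihood ratio, which Chan and
Darwiche \cite{CD05} use to bound the errors of queries from above. In our
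setting, $\mu^d\ge e^{-\Delta(P,Q)}\mu$ for $d=s_Q-s_P$, so Lemma~\ref{lem:tilt}
gives
\begin{equation}\label{eq:upper}
\err_{\id}(P,Q)\le\min\{1,\Delta(P,Q)\}.
\end{equation}
The next theorem is a converse that holds for every nonconstant uniformly
continuous task.

\begin{thm}\label{thm:robust}
Suppose that two values of $T$ are at distance $\rho>0$. Suppose also that
$0<\eta\le1/e$, and that $\|\lambda-\lambda'\|\le\eta$ implies
$\dist(T(\lambda),T(\lambda'))\le\rho/12$ for all $\lambda,\lambda'\in\D$. Then,
for all programs $P$ and $Q$,
\[
\err_{\id}(P,Q)\ \le\ \min\{1,\Delta(P,Q)\}\ \le\
\frac{40\ln(1/\eta)}{\rho}\,\err_T(P,Q).
\]
Such $\rho$ and $\eta$ exist whenever $T$ is nonconstant and uniformly
continuous on $\D$.
\end{thm}

\begin{proof}
Only the second inequality needs a proof. Write $\varepsilon=\err_T(P,Q)$ and
$\Delta=\Delta(P,Q)$, and choose $\mu,\nu$ with $\dist(T(\mu),T(\nu))=\rho$. The
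case $\Delta=0$ is trivial. If $\Delta=\infty$, then $\rho\le8\varepsilon$ by
Lemma~\ref{lem:connect}, which suffices.

Let $0<\Delta<\infty$ and $d=s_Q-s_P$. By Lemma~\ref{lem:tilt}, a tilt by $d$ or
$-d$ changes the value of $T$ by at most $\varepsilon$. Apply
Lemma~\ref{lem:path} to $\mu$ and to $\nu$, with the same $X$ and a sufficiently
large $U$. This joins $\mu$ to $\nu$ through $\delta_X$, with $4n$ such tilts
and six jumps of length at most $\eta$. Hence
$\rho\le4n\varepsilon+6\rho/12$, that is, $\rho\le8n\varepsilon$. Since
$\ln(1/\eta)\ge1$, we have
\[
n\le\frac{4\ln(1/\eta)}{\Delta}+1\le\frac{5\ln(1/\eta)}{\min\{1,\Delta\}},
\]
and the inequality follows.
\end{proof}

For Lipschitz tasks, the constant is optimal up to an absolute factor.

\begin{prop}\label{prop:lipschitz}
Let $T$ be $1$-Lipschitz in total variation, with range of diameter $\rho>0$.
For all $P$ and $Q$,
\[
\frac{\rho}{40\ln(12/\rho)}\min\{1,\Delta(P,Q)\}\ \le\ \err_T(P,Q)\ \le\
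\err_{\id}(P,Q).
\]
For arbitrarily small $\rho>0$, there are such a task $T$ and programs $P,Q$
with
\[
0<\err_T(P,Q)\le\frac{5\rho}{\ln(1/\rho)}\,\err_{\id}(P,Q).
\]
\end{prop}

\begin{proof}
The Lipschitz condition gives $\err_T\le\err_{\id}$ and $\rho\le1$. For the
lower bound, apply Theorem~\ref{thm:robust} to two values at distance $\rho'>0$,
with $\eta=\rho'/12$, and let $\rho'$ tend to $\rho$.

For the second claim, let $0<c\le1/2$, let $p$ be the marginal probability of an
atom $a$ under $\mu$, and put
\[
T(\mu)=\frac c2\,\ln\frac{p+c}{1-p+c}.
\]
The derivative in $p$ lies in $[0,1]$, so $T$ is $1$-Lipschitz. Its range has
diameter $\rho=c\ln(1+1/c)$, which tends to $0$ with $c$. From $c\le\rho<1$, we
get $c\le\rho/\ln(1/\rho)$. Take $P=\emptyset$ and $Q=\{1:{}\leftarrow a\}$. The
tilt by $s_Q$ multiplies each of $p+c$ and $1-p+c$ by a factor in $[1/e,e]$.
Hence $\err_T(P,Q)\le c$, and this error is positive by the first claim. Taking
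$p=1/2$ gives $\err_{\id}(P,Q)\ge1/2-1/(1+e)>1/5$.
\end{proof}

Thus all nonconstant Lipschitz tasks define the same notion of approximate
strong equivalence, up to constant factors in the error bound.

\section{Classifying the Intermediate Notions}

In this section, we drop continuity. We describe all equivalences induced by
nonconstant tasks, then those invariant under renaming, and finally those closed
under substitution.

We use the M\"obius expansion, which is standard for Markov random fields
\cite{Gri73}. Let $m_A(X)=1$ if $A\subseteq X$, and $m_A(X)=0$ otherwise. Every
local function has a unique finite expansion
\[
d=\sum_A\hat d(A)\,m_A,\qquad\text{where}\quad
\hat d(A)=\sum_{B\subseteq A}(-1)^{|A\setminus B|}d(B).
\]
The soft constraint $w:{}\leftarrow A$ contributes $w-w\,m_A$ to the soft
weight. So for
\[
C_d=\{\,-\hat d(A):{}\leftarrow A\ \mid\ A\neq\emptyset,\ \hat d(A)\neq0\,\},
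\]
the function $s_{C_d}-d$ is constant. By Theorem~\ref{thm:basic}, for
nonconstant $T$,
\begin{equation}\label{eq:recover}
d\in G_T\quad\text{iff}\quad\emptyset\equiv_TC_d .
\end{equation}

\subsection{Arbitrary Tasks}

\begin{defi}[locally closed group]
An additive group $G$ of local functions is \emph{locally closed} if it contains
the constants, and contains every local $d$ with the following property: for
each $U$, some member of $G$ agrees with $d$ on $2^U$.
\end{defi}

\begin{thm}\label{thm:all}
The assignment ${\equiv_T}\mapsto G_T$ is a bijection from the equivalences
induced by nonconstant tasks onto the locally closed groups. Each of these
equivalences is induced by a task with values in $\{0,1\}$.
\end{thm}

\begin{proof}
The assignment is well defined by \eqref{eq:recover}, and injective by
Theorem~\ref{thm:basic}. The group $G_T$ is locally closed, because the tilt of
$\mu\in\D(U)$ by $d$ depends only on the values of $d$ on $2^U$.

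Let $G$ be locally closed, and let $\upsilon_U$ be the uniform distribution on
$2^U$. Define $T_G(\mu)=1$ if $\mu=\upsilon_U^{\,g}$ for some $U$ and some
$g\in G$, and $T_G(\mu)=0$ otherwise. This task is nonconstant, since it has
value $1$ at $\delta_\emptyset$ and value $0$ at $\delta_{\{a\}}$. As $G$ is a
group, $G\subseteq G_{T_G}$. Conversely, let $d\in G_{T_G}$. For each $U$, we
have $T_G(\upsilon_U^{\,d})=1$. Comparing supports, we see that
$\upsilon_U^{\,d}=\upsilon_U^{\,g}$ for some $g\in G$, so $d-g$ is constant on
$2^U$. Since $G$ is locally closed, $d\in G$.
\end{proof}

\subsection{Equivalences Invariant under Renaming}

For a map $\sigma$ from atoms to atoms, let $\sigma P$ be obtained by applying
$\sigma$ in every rule of $P$, keeping multiplicities. An equivalence $\equiv$
is \emph{symmetric} if $P\equiv Q$ implies $\sigma P\equiv\sigma Q$ for every
permutation $\sigma$. It is \emph{closed under substitution} if this holds for
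every map $\sigma$.

For a sequence $\Gamma=(\Gamma_1,\Gamma_2,\dots)$ of additive subgroups of
$\RR$, let
\[
G_\Gamma=\{\,d\text{ local}\mid\hat d(A)\in\Gamma_{|A|}
\text{ for all }A\neq\emptyset\,\}.
\]

\begin{thm}\label{thm:symmetric}
Let $T$ be a nonconstant task with $\equiv_T$ symmetric. For distinct atoms
$a_1,\dots,a_k$, put
\[
\Gamma_k=\bigl\{\,w\in\RR\ \big|\
\{w:{}\leftarrow a_1,\dots,a_k\}\equiv_T\emptyset\,\bigr\}.
\]
Then each $\Gamma_k$ is an additive subgroup of $\RR$, and $G_T=G_\Gamma$. Hence
$P\equiv_TQ$ iff $Q$ is p-strongly equivalent to $P\cup C$ for some program $C$
of constraints $w:{}\leftarrow A$ with $A\neq\emptyset$ and $w\in\Gamma_{|A|}$.
Conversely, every sequence of additive subgroups of $\RR$ arises from exactly
one such equivalence.
\end{thm}

\begin{proof}
By symmetry and \eqref{eq:recover}, $G_T$ is invariant under permutations of
atoms. Therefore $\Gamma_k=\{w\mid w\,m_A\in G_T\}$ for every $A$ of size $k$.
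This is a group, and $G_\Gamma\subseteq G_T$.

For the reverse inclusion, let $d\in G_T$ depend only on the atoms of $V$, and
let $a\in V$. We claim that the function $X\mapsto d(X\setminus\{a\})$ lies in
$G_T$. Given $U$, choose an atom $b\notin U\cup V$, and let $\pi$ exchange $a$
and $b$. The function $X\mapsto d(\pi X)$ lies in $G_T$, and it equals
$d(X\setminus\{a\})$ for all $X\subseteq U$. Since $G_T$ is locally closed, the
claim follows.

By repeating this step, $X\mapsto d(X\cap B)$ lies in $G_T$ for every finite
$B$. So does
\[
X\ \mapsto\ \sum_{B\subseteq A}(-1)^{|A\setminus B|}\,d(X\cap B)
\]
for every finite $A$. This sum equals $\hat d(A)$ if $A\subseteq X$. Otherwise,
its terms cancel in pairs along an atom of $A\setminus X$. Thus
$\hat d(A)\,m_A\in G_T$, which proves $d\in G_\Gamma$.

The statement about $P\cup C$ follows from Theorems~\ref{thm:known}
and~\ref{thm:basic}, taking $C=C_d$ with $d=s_Q-s_P$ in the only-if direction.

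Finally, let $\Gamma$ be any sequence of subgroups. The group $G_\Gamma$ is
invariant under permutations, and it determines $\Gamma$. It is locally closed,
because $\hat d(A)$ depends only on the values of $d$ on $2^A$. The converse now
follows from Theorem~\ref{thm:all}.
\end{proof}

Wang et al.\ determine which single rules can be deleted under the p-strong
equivalence \cite[Section~7]{WSZZ21}. Theorem~\ref{thm:symmetric} shows that, in
the symmetric case, the single rules that a nonconstant task allows us to delete
already determine its whole equivalence.

\subsection{Equivalences Closed under Substitution}

A rewriting schema with variables must remain correct when grounding identifies
two of its atoms, which motivates closure under substitution. To rule out
subgroups such as $\mathbb{Q}$, we also use a condition that all tasks in
Example~\ref{ex:tasks} satisfy.

\begin{defi}[tame task]
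A task $T$ is \emph{tame} if, for each $U$, the set
$\{(\mu,\nu)\in\D(U)^2\mid T(\mu)=T(\nu)\}$ is first-order definable, with real
parameters, in $(\RR,+,\cdot,<,\exp)$.
\end{defi}

For a set $K$ of positive integers, we write $P\equiv_KQ$ if $P\equiv_\infty Q$
and $d=s_Q-s_P$ has $\hat d(A)=0$ for all nonempty $A$ with $|A|\notin K$. We
write $\equiv_k$ when $K=\{1,\dots,k\}$. In that case, the condition says that
$d$ is a polynomial of degree at most $k$ in the truth values of the atoms. The
empty set gives $\equiv_0$, and the set of all positive integers gives
$\equiv_\infty$.

\begin{thm}\label{thm:chain}
Among the equivalences induced by nonconstant tame tasks,
\begin{enumerate}
\item the symmetric ones are exactly the relations $\equiv_K$; and
\item those closed under substitution are exactly
${\equiv_0}\subsetneq{\equiv_1}\subsetneq{\equiv_2}\subsetneq\dots
\subsetneq{\equiv_\infty}$.
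\end{enumerate}
\end{thm}

\begin{proof}
\textbf{Part 1.} Let $T$ be nonconstant and tame with $\equiv_T$ symmetric, and
let $|A|=k$. For each $U$, the set
\[
\{\,w\in\RR\mid T(\mu^{w\,m_A})=T(\mu)\text{ for all }\mu\in\D(U)\,\}
\]
is a definable subgroup of $\RR$. By Wilkie's theorem \cite{Wil96}, every subset
of $\RR$ definable in $(\RR,+,\cdot,<,\exp)$ is a finite union of points and
intervals. A finite subgroup of $\RR$ is $\{0\}$, and a subgroup containing an
interval is $\RR$. The group $\Gamma_k$ is the intersection of the above sets
over all $U$, so it is $\{0\}$ or $\RR$. By Theorem~\ref{thm:symmetric},
$\equiv_T$ is $\equiv_K$ for $K=\{k\mid\Gamma_k=\RR\}$.

Conversely, $\equiv_K$ is induced by the task $T_G$ in the proof of
Theorem~\ref{thm:all}, for the corresponding $G=G_\Gamma$. This task is tame.
Indeed, for $\mu\in\D(U)$, we have $T_G(\mu)=1$ iff there is $V\subseteq U$ such
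that $\supp\mu=2^V$ and
$\sum_{B\subseteq A}(-1)^{|A\setminus B|}\ln\mu(B)=0$ for all nonempty
$A\subseteq V$ with $|A|\notin K$.

\textbf{Part 2.} Closure under substitution implies symmetry, so we only need to
consider the relations $\equiv_K$. Suppose $\equiv_K$ is closed under
substitution and $k+1\in K$, where $k\ge1$. Then
$\{1:{}\leftarrow a_1,\dots,a_{k+1}\}\equiv_K\emptyset$. Identifying $a_{k+1}$
with $a_k$ gives $k\in K$. Thus $\equiv_K$ belongs to the chain.

Conversely, let $P$ and $Q$ be over $U$, and let
$X^*=\{a\in U\mid\sigma(a)\in X\}$. By \eqref{eq:exclude},
$(X,Y)\in\SE(\sigma P)$ iff $(X^*,Y^*)\in\SE(P)$. Also,
$h_{\sigma P}(X)=h_P(X^*)$ and $s_{\sigma P}(X)=s_P(X^*)$, and the same holds
for $Q$. Hence substitution preserves $\equiv_\infty$. Since
$m_A(X^*)=m_{\sigma A}(X)$ for $A\subseteq U$, it does not increase the degree
of $s_Q-s_P$, so it preserves each $\equiv_k$. Finally, $\emptyset$ and
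$\{1:{}\leftarrow a_1,\dots,a_{k+1}\}$ separate $\equiv_k$ from $\equiv_{k+1}$.
\end{proof}

\begin{exa}
The dependence graph induces $\equiv_1$. Its equivalence is clearly symmetric. A
tilt by $w\,m_{\{c\}}$, for any atom $c$, multiplies both sides of
\eqref{eq:graph} by the same positive number, so $\Gamma_1=\RR$. For $|A|\ge2$
and $w\neq0$, the graph of $\upsilon_A$ has no edges, while its tilt by $w\,m_A$
satisfies \eqref{eq:graph} for distinct $a,b\in A$ and $Z=A\setminus\{a,b\}$. So
$\Gamma_k=\{0\}$ for $k\ge2$.

Consider the semi-strongly equivalent programs
\[
P=\{\,w_1:a\vee b,\quad w_2:b\leftarrow a\,\},\qquad
Q=\{\,w_3:b,\quad w_4:a\leftarrow\mathit{not}\ b\,\}
\]
from \cite[Section~3]{WSZZ21}, with real weights. For $d=s_Q-s_P$, we have
\[
\hat d(\{a,b\})=-\hat d(\{a\})=w_1-w_2-w_4,\qquad \hat d(\{b\})=w_3+w_4-w_1 .
\]
Thus $P\equiv_2Q$ always holds. The programs have the same dependence graph in
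every context iff $w_1=w_2+w_4$. They are p-strongly equivalent iff, in
addition, $w_2=w_3$.
\end{exa}

\subsection{Discussion on Auxiliary Atoms}

The symmetric notions strictly between $\equiv_0$ and $\equiv_\infty$ have a
limitation. \emph{Hiding} an atom $a$ replaces a distribution by its image under
$X\mapsto X\setminus\{a\}$. A task \emph{respects hiding} if any two
distributions with equal results still have equal results after any one atom is
hidden in both. The identity and the support have this property.

\begin{prop}
If $T$ is nonconstant and respects hiding, and $\equiv_T$ is symmetric, then
$\equiv_T$ is $\equiv_0$ or $\equiv_\infty$.
\end{prop}

\begin{proof}
Suppose $\equiv_T$ is not $\equiv_0$. By Theorem~\ref{thm:symmetric}, some
$\Gamma_k$ contains a number $\gamma>0$. Let $d$ be local with $0\le d\le\gamma$,
and let $\mu\in\D(U)$. Choose a set $A$ of $k$ atoms outside $U$. With
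$q=(e^d-1)/(e^\gamma-1)$, define a distribution $\lambda$ by
\[
\lambda(X)=\mu(X)(1-q(X)),\qquad\lambda(X\cup A)=\mu(X)\,q(X)
\qquad(X\subseteq U).
\]
Hiding the atoms of $A$ turns $\lambda$ into $\mu$. Since
$1-q+qe^\gamma=e^d$, it turns $\lambda^{\gamma m_A}$ into $\mu^d$. As
$T(\lambda)=T(\lambda^{\gamma m_A})$, we get $T(\mu)=T(\mu^d)$, so $d\in G_T$.
Every local function is a constant plus an integer multiple of such a $d$. Hence
$G_T$ contains all local functions.
\end{proof}

\section{Computational Complexities}

In this section, the soft weights of input programs are rational numbers written
in binary. The p-strong equivalence is known to be co-NP-complete
\cite{LL19,WSZZ21}. We extend this to the intermediate notions, and show that
the hardness comes from the SE-models alone. For $K=\emptyset$, the next lemma
is a case of a known polynomial identity test \cite{RS05}.

\begin{lem}\label{lem:poly}
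Let $K$ be a set of positive integers for which $k\in K$ is decidable in time
polynomial in $k$. Given $P$ and $Q$, and writing $d=s_Q-s_P$, one can decide in
polynomial time whether $h_Q-h_P$ is constant, and whether $\hat d(A)=0$ for all
nonempty $A$ with $|A|\notin K$.
\end{lem}

\begin{proof}
Let $U$ be the set of atoms of $P\cup Q$, and let $x_a=m_{\{a\}}$. We may
discard the rules with $B\cap(H\cup N)\neq\emptyset$, which are never violated.
For any other rule $r$, the indicator function of its violation is
$v_r=\prod_{a\in U}(p_{ra}+q_{ra}x_a)$. Here $(p_{ra},q_{ra})$ is $(0,1)$ for
$a\in B$, is $(1,-1)$ for $a\in H\cup N$, and is $(1,0)$ otherwise. Up to a
constant, each of $h_Q-h_P$ and $d$ has the form $g=\sum_r\beta_rv_r$ with known
rational coefficients. Since
$\hat v_r(A)=\prod_{a\in A}q_{ra}\prod_{a\in U\setminus A}p_{ra}$ for
$A\subseteq U$, we have
\[
\sum_{A\subseteq U}\hat g(A)^2z^{|A|}
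=\sum_{r,r'}\beta_r\beta_{r'}\prod_{a\in U}(p_{ra}p_{r'a}+q_{ra}q_{r'a}z).
\]
The right side is a polynomial in one variable $z$, and it can be expanded in
polynomial time. Its coefficient of $z^k$ is zero iff $\hat g(A)=0$ for all $A$
of size $k$.
\end{proof}

\begin{thm}\label{thm:complexity}
Deciding $P\equiv_TQ$ is co-NP-hard for every nonconstant task $T$. For $K$ as
in Lemma~\ref{lem:poly}, deciding $P\equiv_KQ$ is co-NP-complete, and it takes
polynomial time if $P$ and $Q$ consist of constraints. In particular, this holds
for each of $\equiv_0,\equiv_1,\dots,\equiv_\infty$.
\end{thm}

\begin{proof}
\textbf{Hardness.} Let $\varphi$ be a formula in disjunctive normal form over
$V$, whose $i$-th term has positive atoms $B_i$ and negated atoms $N_i$. For an
atom $c\notin V$, put
\[
P=F_V\cup\{\,0:c\leftarrow B_i,\ \mathit{not}\ N_i\,\}_i,\qquad
Q=F_V\cup\{\,0:c\,\}.
\]
All weights are zero, so $P\equiv_TQ$ iff $\SE(P)=\SE(Q)$, by
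Theorem~\ref{thm:basic}. The pairs $(X,Y)$ not excluded by $F_V$ are those with
$X\cap V=Y\cap V$. Among them, $Q$ excludes the pairs with $c\in Y\setminus X$,
and $P$ excludes those for which, in addition, $Y$ satisfies $\varphi$. Hence
$\SE(P)=\SE(Q)$ iff $\varphi$ is a tautology.

\textbf{Membership.} A pair in exactly one of $\SE(P)$ and $\SE(Q)$ can be
guessed among the subsets of the atoms of $P\cup Q$, and verified by
\eqref{eq:exclude}. For programs of constraints, there is no such pair. The
remaining conditions are checked by Lemma~\ref{lem:poly}.
\end{proof}

For programs of constraints and a nonconstant Lipschitz task, it is therefore
easy to decide whether the worst-case error is zero. Estimating a nonzero error
is hard.

\begin{prop}
Let $T$ be a nonconstant Lipschitz task, and let $0<\epsilon<1$. Given a program
$Q$ of $m$ soft constraints, it is NP-hard to approximate $\err_T(\emptyset,Q)$
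within a factor $m^{1-\epsilon}$.
\end{prop}

\begin{proof}
Take a graph with vertices $1,\dots,m$ and independence number $\iota$. We use
an atom $c$, and an atom $a_{ij}$ for each edge $\{i,j\}$ with $i<j$. For each
vertex $i$, let $Q$ contain a constraint of weight $1/m$. Its body consists of
$c$, of $a_{ij}$ for each neighbor $j>i$, and of $\mathit{not}\ a_{ji}$ for each
neighbor $j<i$. A set of these constraints can be violated simultaneously iff
its vertices are independent, and the empty interpretation violates none. Hence
$\Delta(\emptyset,Q)=\iota/m\le1$.

After rescaling the metric, Proposition~\ref{prop:lipschitz} and
\eqref{eq:upper} place $\err_T(\emptyset,Q)$ within constant factors of
$\iota/m$. It is NP-hard to approximate $\iota$ within $m^{1-\epsilon/2}$
\cite{Zuc07}, and the claim follows.
\end{proof}

\section{Conclusion and Future Work}

In this paper, we have determined the strong equivalences that inference tasks
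induce on ground \lpmln{} programs without classical negation. A nonconstant
task can only overlook changes to the soft weights. If it is continuous, it
overlooks only constant shifts, and if it is uniformly continuous, its error
controls the error in the whole distribution. The relaxations sought in
\cite{WSZZ21} do exist, but they require discontinuous tasks such as the
dependence graph. For nonconstant tame tasks, the equivalences closed under
substitution are exactly $\equiv_0,\equiv_1,\dots,\equiv_\infty$.

Our proofs use the fact that a context can give any program any distribution.
This fails when hard rules must be satisfied, and our constructions are not
available when contexts contain only facts. The corresponding questions for the
sp-strong and p-uniform equivalences of \cite{WSZZ21} are not answered here.
Another topic for future work is the classification for programs with classical
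negation or with variables, where the relevant symmetries are different.

\end{document}
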